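Claude

*Autonomous unpublished manuscript*

UDC 519.85

# THE INEXACT HYBRID HS AND PRP METHOD: ARBITRARILY SLOW CONVERGENCE AND A SHARP TEST FOR R-LINEAR CONVERGENCE

We determine when the R-linear convergence of Zhou's hybrid HS and PRP conjugate gradient method carries over to its inexact version with prescribed summable tolerances $\epsilon_k$. Let the dimension be at least two and let the line search constant satisfy $\delta\le 1/2$. The inexact method is R-linearly convergent for all strongly convex functions with $L$-Lipschitz gradient and all admissible errors if and only if $L<1$ and $\sum\epsilon_k(1-L)^{-k}<\infty$. Otherwise, suitably chosen errors make it arbitrarily slow on one such function. For Moreau–Yosida regularizations of strongly convex functions with parameter $\lambda$, the same alternative holds with the condition $\lambda>1$ and $\sum\epsilon_k(1-1/\lambda)^{-2k}<\infty$. If the tolerances are geometric and the approximate gradients eventually have norm at least $\exp(-k^\tau)$, $\tau>1$, then the error on a strongly convex function is eventually at most $\exp(-ck^{2/(1+\tau)})$, and this exponent is sharp.

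**1. Introduction.** Consider the problem

$$\min f(x),\quad x\in R^n,\quad n\ge2, \tag{1.1}$$

where the gradient $g$ of $f$ satisfies $\|g(x)-g(y)\|\le L\|x-y\|$ on $R^n$. Zhang, Zhou and Li [10, 11] added a third term to the Polak–Ribière–Polyak (PRP) and Hestenes–Stiefel (HS) conjugate gradient directions, so that descent holds under any line search. Zhou [12] combined the two methods by taking the larger of their denominators. If $h_k$ is the gradient at $x_k$, or an approximation to it, then $d_0=-h_0$ and

$$d_{k+1}=-h_{k+1}+\frac{(h_{k+1}^Ty_k)\,d_k-(h_{k+1}^Td_k)\,y_k}{D_k},\qquad D_k=\max\{d_k^Ty_k,\|h_k\|^2\}, \tag{1.2}$$

where $y_k=h_{k+1}-h_k$. These directions satisfy

$$h_k^Td_k=-\|h_k\|^2. \tag{1.3}$$

For exact data and a backtracking line search, Zhou proved global convergence on bounded level sets, and R-linear convergence to a minimizer with positive definite Hessian. He also gave an inexact version, which uses approximations $f^a(x,\epsilon)$ and $g^a(x,\epsilon)$ of one of the following two kinds.

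*Model* 1. The approximations satisfy $|f^a(x,\epsilon)-f(x)|\le\epsilon$ and $\|g^a(x,\epsilon)-g(x)\|\le\epsilon$.

*Model* 2. The function $f(x)=\min_z\{F(z)+\frac1{2\lambda}\|z-x\|^2\}$ is the Moreau–Yosida regularization of a convex function $F\colon R^n\to R$, and $L=1/\lambda$. A point $p^a=p^a(x,\epsilon)$ is available such that

$$f^a(x,\epsilon):=F(p^a)+\frac1{2\lambda}\|p^a-x\|^2\le f(x)+\epsilon, \tag{1.4}$$

and $g^a(x,\epsilon)=(x-p^a)/\lambda$. By [3, Lemma 3.1], $0\le f^a-f\le\epsilon$ and $\|g^a-g\|\le\sqrt{2\epsilon/\lambda}$.

We call any such choice of maps $f^a,g^a$ an *oracle*, and we write $\nu\in\{1,2\}$ for the number of the model. For summable tolerances $\epsilon_k$, the paper [12] proves global convergence of the inexact version but gives no rate.

Results for other methods suggest that the R-linear rate should survive if $\epsilon_k$ decreases fast enough. On a $\mu$-strongly convex function, the gradient method with stepsize $1/L$ and gradient errors of norm $e_k$ satisfies
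$$f(x_{k+1})-f(x^*)\le(1-\mu/L)\big(f(x_k)-f(x^*)\big)+e_k^2/(2L);$$
see Friedlander and Schmidt [2, Lemma 2.1] and the earlier work of Luo and Tseng [6]. Schmidt, Le Roux and Bach [8] obtained linear rates under geometrically decreasing errors of the type (1.4). Recently, Jauny and Kumar [4] proved an R-linear rate for a spectral conjugate gradient method on nonsmooth strongly convex problems, with tolerances bounded by a small multiple of $\|d_k\|^2$. Lower bounds are known for the PRP and Fletcher–Reeves methods with exact data [1], and for methods with fixed coefficients under absolute errors [5]. We know of no rate and no lower bound for (1.2) with prescribed tolerances.

We show that the expected extension is false in general, and we find exactly when it is true. Say that the method *can be arbitrarily slow* on $f$ from $x_0$ if, for every positive sequence $\omega_k\to0$, some oracle produces iterates that converge to the minimizer $x^*$ and satisfy

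$$\min_{j\le k}\|x_j-x^*\|\ge\omega_k\quad\text{for infinitely many }k. \tag{1.5}$$

Let $\delta$ be the constant in the line search (2.1) below. The main result concerns the condition

$$L<1\qquad\text{and}\qquad\sum_{k=0}^\infty\frac{\epsilon_k}{(1-L)^{\nu k}}<\infty. \tag{1.6}$$

If (1.6) holds, the method converges R-linearly on every strongly convex function, for every oracle under which it is defined (Theorem 4.1). If (1.6) fails and $\delta\le1/2$, it can be arbitrarily slow on an explicit strongly convex function (Theorem 4.2). In particular, in Model 1 with $\delta\le 1/2$, no prescribed tolerance sequence, however fast it decreases, guarantees any rate on $f(x)=\|x\|^2/2$.

Two further results describe the extent of this behavior. For tolerances such as $(k+1)^{-2}$, the method can be arbitrarily slow on *every* strongly convex function with $L+2\delta\le2$, from every $x_0\ne x^*$ (Theorem 3.1). For geometric tolerances, we find the sharp rate in terms of a lower bound on $\|h_k\|$ (Theorems 5.1 and 5.2). All our negative results concern worst-case errors and tolerances fixed in advance.

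The examples use directions that are almost orthogonal to the gradient. Powell [7] observed that such directions can persist in the Fletcher–Reeves method, whereas the PRP method recovers because a short step makes $y_k$ small. Errors can dominate $y_k$ after a short step, a difficulty studied for the BFGS method by Xie, Byrd and Nocedal [9]. We show that one very small $h_k$ lets errors of any positive size delay the recovery for as long as we wish.

Section 2 states the algorithm and the basic estimates. Section 3 constructs the delays, and Section 4 proves that (1.6) is the exact condition. Section 5 treats geometric tolerances.

**2. Inexact algorithm and its basic properties.** We study the following method.

***Algorithm* 2.1** ([12], Algorithm 3.1).

***Step* 0.** Fix $x_0\in R^n$, $\delta>0$, $\rho,\rho_1\in(0,1)$ and a positive summable sequence $\{\epsilon_k\}$. Set $k=0$.

***Step* 1.** Set $h_k=g^a(x_k,\epsilon_k)$, form $d_k$ as in (1.2), and set $\gamma_k=\|h_k\|^2/\|d_k\|^2$.

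***Step* 2.** Let $t_k$ be the largest $t\in\{1,\rho,\rho^2,\ldots\}$ for which $s=t\gamma_kd_k$ satisfies

$$f^a(x_k+s,\rho_1\epsilon_k)\le f^a(x_k,\epsilon_k)-\delta\|s\|^2+2\epsilon_k. \tag{2.1}$$

***Step* 3.** Set $s_k=t_k\gamma_kd_k$ and $x_{k+1}=x_k+s_k$. Increase $k$ by one and return to Step 1.

The algorithm is undefined if $h_k=0$. A *run* is an infinite sequence generated by it with $h_k\ne0$ for all $k$. We write

$$g_k=g(x_k),\qquad e_k=\|h_k-g_k\|,\qquad \kappa_k=\frac{\|d_k\|}{\|h_k\|},\qquad \eta_k=\frac{e_k+e_{k+1}}{\|h_k\|}.$$

In both models $e_k=O(\epsilon_k^{1/\nu})$. By (1.3), $\kappa_k\ge1$, and a trial step $s=t\gamma_kd_k$ satisfies

$$\|s\|=t\|h_k\|/\kappa_k,\qquad h_k^Ts=-\|s\|^2/t. \tag{2.2}$$

Since $|f^a(x,\epsilon)-f(x)|\le\epsilon$, inequality (2.1) implies

$$f(x_{k+1})\le f(x_k)-\delta\|s_k\|^2+4\epsilon_k. \tag{2.3}$$

For the same reason, (2.1) holds for every oracle whenever

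$$f(x_k+s)<f(x_k)-\delta\|s\|^2+(1-\rho_1)\epsilon_k. \tag{2.4}$$

In particular, Step 2 terminates. We also use (1.2) in the form

$$d_{k+1}=-(I+A_k)h_{k+1},\qquad A_k=\frac{y_kd_k^T-d_ky_k^T}{D_k},\qquad D_k=\|h_k\|^2+\max\{0,h_{k+1}^Td_k\}, \tag{2.5}$$

where the last identity follows from (1.3).

**Lemma 2.1.** *The directions have the following properties.*

(i) $\kappa_{k+1}\le1+L+\eta_k\kappa_k$.

(ii) *If $h_{k+1}=h_k$, then $d_{k+1}=-h_{k+1}$.*

(iii) *Let $u$ be a unit vector and let $h_j=a_ju$ with $a_j>0$ for $j=k,k+1$. Then $d_j=a_j(-u+z_j)$ with $z_j\perp u$, so that $\kappa_j^2=1+\|z_j\|^2$, and*

$$z_{k+1}=\frac{a_{k+1}-a_k}{a_k}\,z_k. \tag{2.6}$$

***Proof.*** The skew-symmetric matrix $yd^T-dy^T$ has norm at most $\|y\|\|d\|$. Hence (2.5) gives $\kappa_{k+1}\le1+\kappa_k\|y_k\|/\|h_k\|$. By (2.2), $\|y_k\|\le L\|h_k\|/\kappa_k+e_k+e_{k+1}$, and (i) follows. In (ii) we have $y_k=0$.

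In (iii), the form of $d_j$ follows from (1.3). Since $h_{k+1}^Td_k=-a_ka_{k+1}<0$, we have $D_k=a_k^2$. The numerator in (1.2) equals $a_ka_{k+1}(a_{k+1}-a_k)z_k$, which gives (2.6). ∎

**Lemma 2.2.** *Let $\bar t=\min\{1,\rho/(L+2\delta)\}$. If $2\kappa_ke_k\le\|h_k\|$, then*

$$\|s_k\|\ge\frac{\bar t\,\|h_k\|}{\kappa_k}\qquad\text{and}\qquad f(x_{k+1})\le f(x_k)-\frac{1-L}{2}\|s_k\|^2.$$

***Proof.*** For a trial step $s$, the hypothesis and (2.2) give $e_k\|s\|\le\|s\|^2/(2t)$. Therefore

$$f(x_k+s)-f(x_k)\le h_k^Ts+e_k\|s\|+\frac L2\|s\|^2\le-\frac12\Big(\frac1t-L\Big)\|s\|^2.$$

As $t_k\le1$, this proves the second inequality. It also shows that (2.4) holds for all $t\le1/(L+2\delta)$. Hence $t_k\ge\bar t$, which proves the first. ∎

Our upper bounds use the following assumption. It is weaker than Assumption 2.2 of [12], which requires a positive definite Hessian at the limit.

**Assumption 2.1.** *The run converges to a point $x^*$ with $g(x^*)=0$, and $f$ is $\mu$-strongly convex on a ball centered at $x^*$.*

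Put $\Delta_k=\|x_k-x^*\|$ and $\phi_k=f(x_k)-f(x^*)$. For large $k$, and for all $k$ if $f$ is $\mu$-strongly convex on $R^n$,

$$\frac\mu2\Delta_k^2\le\phi_k\le\frac1{2\mu}\|g_k\|^2. \tag{2.7}$$

The next lemma is essentially contained in Corollaries 3.1 and 4.1 of [12]. We include a proof that covers both models.

**Lemma 2.3.** *If $f$ is strongly convex on $R^n$, then every run satisfies Assumption 2.1.*

***Proof.*** Let $x^*$ be the minimizer. By (2.3) and the summability of $\epsilon_k$, the sequence $\phi_k$ converges and $s_k\to0$. Suppose that $\lim\phi_k>0$. Then $\|h_k\|$ is eventually bounded away from zero by (2.7), so $\eta_k\to0$. By Lemma 2.1(i), $\kappa_k$ is bounded. Lemma 2.2 then bounds $\|s_k\|$ away from zero, a contradiction. ∎

**3. Stalling and arbitrarily slow convergence.** We build the examples by choosing the vectors $h_k$ one after another. Let $U_k$ be the set of pairs $(x,h)$ such that

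$$\|h-g(x)\|<\epsilon_k\quad\text{(Model 1)},\qquad F(x-\lambda h)+\frac\lambda2\|h\|^2<f(x)+\epsilon_k\quad\text{(Model 2)}.$$

This set is open and contains every pair $(x,g(x))$.

A *history of length $k$* consists of a point $x_0$ and nonzero vectors $h_0,\ldots,h_{k-1}$ such that, with $d_j$ given by (1.2), $s_j=\gamma_jd_j$ and $x_{j+1}=x_j+s_j$, we have

$$(x_j,h_j)\in U_j\qquad\text{and}\qquad f(x_{j+1})<f(x_j)-\delta\|x_{j+1}-x_j\|^2+(1-\rho_1)\epsilon_j \tag{3.1}$$

for all $j<k$. Formula (2.2), with $t=1$, and Lemma 2.1 apply to histories.

An infinite history in which the pairs $(x_j,\epsilon_j)$ are distinct is a run. To see this, set $g^a(x_j,\epsilon_j)=h_j$ in Model 1, or $p^a(x_j,\epsilon_j)=x_j-\lambda h_j$ in Model 2, and let the oracle be exact otherwise. By (2.4), the first trial step is always accepted.

We call a history of length $k$ *critical* if $g(x_k)\ne0$ and $(x_k,0)\in U_k$. At such a point the oracle may return an arbitrarily small vector.

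**Lemma 3.1.** *Let a critical history of length $k$ be given, and put $u=g_k/\|g_k\|$. Let $K\ge k+2$ and $\zeta>0$, and let $a>0$ satisfy $(x_k,au)\in U_{K-1}$. Then the history has an extension of length $K$ such that $h_{K-1}=au$,*

$$\|x_j-x_k\|<\zeta\quad(k\le j\le K),\qquad u^Tx_k>u^Tx_{k+1}>\cdots>u^Tx_K.$$

***Proof.*** Choose positive numbers $a_{k+1},\ldots,a_{K-1}$ such that $a_{K-1}=a$, consecutive numbers differ, and $(x_k,a_ju)\in U_j$. This is possible because the last condition holds for all $a_j$ near $\|g_k\|$. These numbers stay fixed.

Let $v$ be a unit vector orthogonal to $u$. If $k\ge1$, the matrix $A_{k-1}$ in (2.5) is a continuous function of $h_k$. Let $A$ be its value at $h_k=0$. If $k=0$, let $A=0$. Since $A$ is skew-symmetric, we can define $w=(I+A)^{-1}(u-v)\ne0$. For $\sigma>0$, put

$$h_k=\sigma w,\qquad h_j=a_ju\quad(k<j<K).$$

Let $\sigma\downarrow0$. Then $d_k/\sigma\to v-u$. In particular, $u^Td_k<0$ for small $\sigma$, and so $D_k=\sigma^2\|w\|^2$. Since $y_k\to a_{k+1}u$, formula (1.2) gives

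$$\sigma d_{k+1}\to\frac{a_{k+1}^2(v-u)+a_{k+1}^2u}{\|w\|^2}=\frac{a_{k+1}^2}{\|w\|^2}\,v\ne0.$$

Thus $\|z_{k+1}\|\to\infty$. The factors in (2.6) are nonzero and independent of $\sigma$, so $\kappa_j\to\infty$ for every $j$ with $k<j<K$. By (2.2), $s_j\to0$ for these $j$. Also $\|s_k\|\le\sigma\|w\|\to0$. Hence $x_j\to x_k$ for $k\le j\le K$.

For small $\sigma$, the first condition in (3.1) holds because each $U_j$ is open. The second holds because $(1-\rho_1)\epsilon_j>0$. Finally, $u^Td_j=-a_j<0$ for $k<j<K$, and we have seen that $u^Td_k<0$. ∎

It remains to reach a critical history again after each delay. For slowly decreasing tolerances, exact gradients do this.

**Theorem 3.1.** *In either model, let $f$ be strongly convex on $R^n$ and let $L+2\delta\le2$. Suppose that $\epsilon_k$ is strictly decreasing and $\epsilon_k^{1/k}\to1$. Then Algorithm 2.1 can be arbitrarily slow on $f$ from every $x_0\ne x^*$.*

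***Proof.*** We first show that a history of length $K$ whose points differ from $x^*$ extends to a critical history with the same property. Continue it by $h_j=g_j$ for as long as $x_j\ne x^*$. By (2.2),

$$f(x_{j+1})\le f(x_j)-(1-L/2)\|s_j\|^2\le f(x_j)-\delta\|s_j\|^2, \tag{3.2}$$

so (3.1) holds.

Suppose that $x_{j+1}=x^*$ at some step. Replace $h_j$ by $\vartheta h_j$, with $\vartheta<1$ close to $1$. The new step differs from the old step $s_j$ by (2.2), because $\vartheta h_j^Ts_j\ne-\|s_j\|^2$. It tends to $s_j$ as $\vartheta\to1$. Since $(x^*,0)\in U_{j+1}$ and (3.1) is an open condition, we obtain a critical history.

Suppose instead that $x^*$ is never reached. Lemma 2.1(i) gives $\kappa_j\le1+L$ for $j>K$. Then (3.2), (2.2) and (2.7) give $\phi_{j+1}\le(1-2\mu\delta(1+L)^{-2})\phi_j$. Hence $\Delta_j=o(\epsilon_j)$. In Model 1 we have $\|g_j\|\le L\Delta_j$. In Model 2 we have $F(x_j)-f(x_j)\le F(x_j)-F(x^*)=O(\Delta_j)$, since a finite convex function is locally Lipschitz. In both cases $(x_j,0)\in U_j$ for large $j$. This proves the claim.

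Given such a critical history of length $k$, put $\zeta=\frac12\min_{j\le k}\Delta_j>0$ and choose $K\ge k+2$ with $\omega_K\le\zeta$. Lemma 3.1 with $a=\|g_k\|$ gives an extension for which $\min_{j\le K}\Delta_j\ge\omega_K$.

Starting from $x_0$, we alternate the two extensions. The resulting history is a run because the $\epsilon_j$ are distinct. It satisfies (1.5), and it converges by Lemma 2.3. ∎

**4. A sharp test for R-linear convergence.** When the tolerances decrease quickly, the iterates may be unable to catch up with them. The next lemma limits how fast $x^*$ can be approached.

**Lemma 4.1.** *Let Assumption 2.1 hold, let $L<1$, and put $r=1-L$. Then*

$$\Delta_{k+1}^\nu\ge r^\nu\Delta_k^\nu-\nu\epsilon_k\quad\text{for all }k.$$

***Proof.*** By (2.2), $\|s_k\|\le\|h_k\|$. In Model 1, $\|h_k\|\le L\Delta_k+\epsilon_k$, and the claim follows.

In Model 2, $x^*$ minimizes $F$. Insert $F(p^a)\ge F(x^*)$ and $f(x_k)\le F(x^*)+\frac L2\Delta_k^2$ into (1.4). This gives $\|h_k\|^2\le L^2\Delta_k^2+2L\epsilon_k$. Since $r+L=1$ and $x_k-x^*=(x_{k+1}-x^*)-s_k$, convexity of the squared norm yields

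$$\Delta_k^2\le\frac{\Delta_{k+1}^2}{r}+\frac{\|s_k\|^2}{L}\le\frac{\Delta_{k+1}^2}{r}+L\Delta_k^2+2\epsilon_k.$$

Hence $\Delta_{k+1}^2\ge r^2\Delta_k^2-2r\epsilon_k$. ∎

**Theorem 4.1.** *In either model, suppose that (1.6) holds. Then every run that satisfies Assumption 2.1 converges R-linearly, with constants that may depend on the run. In particular, this is true of every run on a strongly convex function.*

***Proof.*** By Lemma 4.1, the sequence

$$T_k=\frac{\Delta_k^\nu}{r^{\nu k}}-\nu\sum_{j\ge k}\frac{\epsilon_j}{r^{\nu(j+1)}}$$

is nondecreasing. If $T_k\le0$ for all $k$, then $\Delta_k=o(r^k)$ and we are done.

Otherwise $\Delta_k\ge cr^k$ for some $c>0$ and all large $k$. On the other hand, (1.6) gives $e_k+e_{k+1}=o(r^k)$. Since $\|g_k\|\ge\mu\Delta_k$ by (2.7), we get $\|h_k\|/\|g_k\|\to1$ and $\eta_k\to0$. By Lemma 2.1(i), $\kappa_k$ is bounded, so Lemma 2.2 applies for large $k$. As $L<1$, there is $c'>0$ such that

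$$\phi_{k+1}\le\phi_k-c'\|g_k\|^2\le(1-2\mu c')\phi_k$$

for large $k$. The result follows from (2.7). ∎

For the converse, put $\ell=\min\{L,1\}$ and define the test problem by

$$\begin{aligned}
&f(x)=\tfrac\ell2\|x\|^2&&\text{in Model 1},\\
&F(z)=\tfrac1{2(1-\lambda)}\|z\|^2&&\text{in Model 2 with }\lambda<1,\\
&F(z)=\textstyle\sum_{i=1}^n\max\{z^{(i)},0\}+\tfrac1{2\lambda}\|z\|^2&&\text{in Model 2 with }\lambda\ge1,
\end{aligned} \tag{4.1}$$

where $z^{(i)}$ are the coordinates of $z$. The Moreau–Yosida regularization of a strongly convex function is strongly convex. So in each case $f$ is strongly convex and $x^*=0$.

Let $Q$ be the open set of points with positive coordinates and norm less than one. In each case $f(x)=\frac\ell2\|x\|^2$ on the closure of $Q$. In the second case this is a direct computation. In the third, $x/\lambda\in[0,1]^n=\partial F(0)$, so the minimum defining $f(x)$ is attained at $z=0$.

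**Lemma 4.2.** *Suppose that (1.6) fails and $\delta\le1/2$, and let $f$ be given by (4.1). Let $u$ be a unit vector with positive coordinates, let $m\ge0$ be an integer, and let $0<\xi_m<1$. Then there are $k'>m$ and numbers $\xi_m>\xi_{m+1}>\cdots>\xi_{k'}>0$ such that*

$$x_j=\xi_ju,\qquad h_j=(\xi_j-\xi_{j+1})u$$

*satisfy (3.1) for $m\le j<k'$. Moreover, $2\xi_{k'}<\xi_{k'-1}$ and $(x_{k'},0)\in U_{k'}$.*

***Proof.*** Put $r=1-\ell$ and $c=\ell(1-\rho_1)/2$. For $0<\xi<1$, consider

$$x_j=\xi u,\quad h_j=au,\quad x_{j+1}=(\xi-a)u,\qquad a=\ell\xi+b,\quad 0\le b\le\min\{r\xi,\ c\epsilon_j\xi^{1-\nu}\}. \tag{4.2}$$

We claim that (3.1) holds. We have $b\le a\le\xi$ and $\xi b\le c\epsilon_j$. Since $\ell/2+\delta\le1$,

$$f(x_{j+1})-f(x_j)+\delta a^2=-\ell\xi a+(\ell/2+\delta)a^2\le ab\le c\epsilon_j<(1-\rho_1)\epsilon_j.$$

It remains to check that $(x_j,h_j)\in U_j$. If $\ell=1$, then $b=0$ and $h_j$ is the exact gradient. In Model 1, $\|h_j-g_j\|=b<\epsilon_j$. In Model 2 with $\ell<1$, we have $\lambda=1/\ell$, and $x_j-\lambda h_j=-\lambda bu$ has no positive coordinate. Hence

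$$F(x_j-\lambda h_j)+\frac\lambda2\|h_j\|^2-f(x_j)=\xi b+\lambda b^2\le(1+\lambda)c\epsilon_j<\epsilon_j.$$

This proves the claim.

Now take the largest $b$ allowed in (4.2) at every step. That is, while $\xi_j>0$, let

$$\xi_{j+1}=\max\{0,\ r\xi_j-c\epsilon_j\xi_j^{1-\nu}\}.$$

If $r=0$, this sequence reaches zero at once. If $r>0$ and $\xi_{j+1}>0$, then $\xi_{j+1}^\nu\le(r\xi_j)^{\nu-1}\xi_{j+1}=r^\nu\xi_j^\nu-cr^{\nu-1}\epsilon_j$, and so

$$\frac{\xi_{j+1}^\nu}{r^{\nu(j+1)}}\le\frac{\xi_j^\nu}{r^{\nu j}}-\frac cr\cdot\frac{\epsilon_j}{r^{\nu j}}.$$

The series in (1.6) diverges in this case, so this cannot hold for all $j\ge m$. Thus there is a first index $k'$ with $\xi_{k'}=0$.

Finally, replace $\xi_{k'}$ by a sufficiently small positive number. All the assertions then hold, because (3.1) is an open condition and $(0,0)\in U_{k'}$. ∎

**Theorem 4.2.** *In either model, suppose that (1.6) fails and $\delta\le1/2$. Then Algorithm 2.1 can be arbitrarily slow on the strongly convex function given by (4.1), from every $x_0\in Q$.*

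***Proof.*** Apply Lemma 4.2 with $m=0$ and $\xi_0u=x_0$. Since $d_0=-h_0$, formula (2.6) gives $d_j=-h_j$ and $\gamma_j=1$ throughout. We obtain a critical history of some length $k_1$, with $x_{k_1}\in Q$. Its points are distinct, and $\|x_j\|>2\|x_{k_1}\|$ for $j<k_1$.

Now let a critical history of length $k$ with $x_k\in Q$ be given, and put $u=x_k/\|x_k\|=g_k/\|g_k\|$. Choose $K\ge k+2$ with $\omega_K\le\|x_k\|/2$. We first plan the steps from index $K$ onward as if $x_K$ were equal to $x_k$.

Put $\xi_K=\|x_k\|$. By (4.2) with $b=0$ and by openness, there is $a>0$, slightly smaller than $\ell\xi_K$, with the following two properties:

- $(x_k,au)\in U_{K-1}$;
- the step from $\xi_Ku$ to $(\xi_K-a)u$, with $h_K=au$, satisfies (3.1) at index $K$.

Put $\xi_{K+1}=\xi_K-a>0$. Lemma 4.2 with $m=K+1$ gives an index $k'$, numbers $\xi_j$ for $j\le k'$, and vectors $h_j$ for $K<j<k'$.

Next apply Lemma 3.1 with these $K$ and $a$ and a small $\zeta$, and append the planned vectors $h_K,\ldots,h_{k'-1}$. Since $h_K=h_{K-1}$, parts (ii) and (iii) of Lemma 2.1 give $d_j=-h_j$ for $K\le j<k'$. Therefore

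$$x_j=\xi_ju+(x_K-x_k)\quad(K\le j\le k'),\qquad\|x_K-x_k\|<\zeta.$$

The plan does not depend on $\zeta$, and it satisfies finitely many open conditions. Hence, for small $\zeta$, we obtain a critical history of length $k'$ with $x_{k'}\in Q$ and

$$2\|x_{k'}\|<\|x_j\|<2\|x_k\|\quad(k\le j<k'),\qquad\|x_j\|>\tfrac12\|x_k\|\quad(k\le j\le K). \tag{4.3}$$

Repeat this cycle indefinitely. Within a cycle, $u^Tx_j$ strictly decreases. By (4.3), the norms in different cycles lie in disjoint intervals, which shrink to zero. Thus all the iterates are distinct, the history is a run, and $x_j\to0$. In every cycle, (4.3) also gives $\min_{j\le K}\|x_j\|\ge\|x_k\|/2\ge\omega_K$. ∎

***Corollary* 4.1.** *Let $\delta\le1/2$ and $\epsilon_k=\epsilon_0q^k$ with $0<q<1$. Fix $L$ in Model 1, or $\lambda$ in Model 2. All runs on all strongly convex functions converge R-linearly if and only if*

$$q<1-L\quad\text{(Model 1)},\qquad\sqrt q<1-1/\lambda\quad\text{(Model 2)}.$$

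***Remark* 4.1.** The test for Model 2 is not obtained by inserting the gradient error bound $\sqrt{2\epsilon_k/\lambda}$ into the test for Model 1. For $L<1$, the sequence $\epsilon_k=(1-L)^{2k}(k+1)^{-2}$ satisfies (1.6) with $\nu=2$, although $\sum\sqrt{\epsilon_k}\,(1-L)^{-k}=\infty$.

**5. Sharp rates for geometric tolerances.** The examples above use very small approximate gradients. We now determine how the rate depends on their size. Throughout this section $\epsilon_k=\epsilon_0q^k$ with $0<q<1$.

**Theorem 5.1.** *In either model, and for any $L$ and $\delta$, let a run satisfy Assumption 2.1. Suppose that $\|h_k\|\ge\exp(-Bk^\tau)$ for all large $k$, where $B>0$ and $\tau\ge1$. Then there is $c>0$ such that*

$$\Delta_k\le\exp\big(-ck^{2/(1+\tau)}\big)\quad\text{for all large }k.$$

*In particular, the convergence is R-linear when $\tau=1$.*

***Proof.*** The constants below may depend on the run, but not on the integers $m$ and $K$. Put $\theta=\sqrt q$, so that $e_j=O(\theta^j)$ in both models. By hypothesis, $\eta_j=O(\exp(Bj^\tau))$. Lemma 2.1(i) gives $\kappa_{j+1}\le(1+L+\eta_j)\kappa_j$, and therefore

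$$\ln\kappa_m\le C_1m^{1+\tau}. \tag{5.1}$$

Let $m$ be large, and suppose that $\phi_K\ge\theta^m$ for some $K\ge m$. We shall bound $K$. For $m\le j\le K$, inequality (2.3) gives

$$\phi_j\ge\phi_K-4\sum_{i\ge m}\epsilon_i\ge\theta^m/2.$$

By (2.7), $\|g_j\|\ge\sqrt\mu\,\theta^{m/2}$. Consequently, for these $j$,

$$\|h_j\|\ge\|g_j\|/2,\qquad\eta_j\le C_2\theta^{j-m/2}\le\theta^{j/3}\le1/2.$$

Put $M=2(1+L)$. Lemma 2.1(i) now gives $\kappa_{j+1}-M\le\eta_j(\kappa_j-M)$. Hence

$$\kappa_j\le M+\kappa_m\theta^{(j-m)^2/6}\qquad(m\le j\le K).$$

By (5.1), there is $C_3$ such that $\kappa_j\le M+1$ whenever $J\le j\le K$, where $J=m+\lceil C_3m^{(1+\tau)/2}\rceil$.

For such $j$ we have $2\kappa_je_j/\|h_j\|\le2(M+1)\theta^{m/3}\le1$. Lemma 2.2 and (2.7) then give $\delta\|s_j\|^2\ge2c_1\phi_j$, with a constant $c_1\in(0,1)$. Also $4\epsilon_j\le8\epsilon_0\theta^m\phi_j\le c_1\phi_j$. By (2.3), $\phi_{j+1}\le(1-c_1)\phi_j$.

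Since $\phi_J\le1$ for large $m$, either $K\le J$ or $\theta^m\le(1-c_1)^{K-J}$. In both cases $K\le C_4m^{(1+\tau)/2}$, with a constant $C_4\ge1$.

Given a large $K$, let $m$ be the largest integer with $C_4m^{(1+\tau)/2}<K$. What we have proved shows that $\phi_K<\theta^m$. The theorem follows from (2.7). ∎

The exponent $2/(1+\tau)$ cannot be increased.

**Theorem 5.2.** *Let $\tau>1$, $\delta\le1/2$ and $f(x)=\|x\|^2/2$. Consider Model 1, or Model 2 with $\lambda<1$ and $F$ as in (4.1). There are a constant $C$ and a run converging to zero such that $\|h_k\|\ge\exp(-k^\tau)$ for all large $k$ and*

$$\min_{j\le k}\|x_j\|\ge\exp\big(-Ck^{2/(1+\tau)}\big)\quad\text{for infinitely many }k.$$

***Proof.*** We first treat Model 1. By (2.2) with $t=1$, we have $f(x_{j+1})-f(x_j)\le-\frac12\|s_j\|^2+e_j\|h_j\|$. So (3.1) holds whenever

$$\|h_j-x_j\|<\epsilon_j\qquad\text{and}\qquad\|h_j\|\le1-\rho_1. \tag{5.2}$$

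Suppose that a history of length $k$ satisfies

$$\tfrac12\epsilon_{4k}\le\|x_k\|\le2\epsilon_{4k}. \tag{5.3}$$

Put $a=\|x_k\|$ and $u=x_k/a$, and let $v$ be a unit vector orthogonal to $u$. Define

$$\sigma=\exp(-k^\tau),\qquad K=\left\lfloor\frac{k^{(1+\tau)/2}}{\sqrt{8\ln(1/q)}}\right\rfloor,\qquad a'=\epsilon_{4(K+1)}.$$

Since $1<(1+\tau)/2<\tau$, the following inequalities hold for all large $k$, uniformly under (5.3):

$$K>3k+2,\quad 8K\sigma\le a',\quad 2a'<\min\{a,\epsilon_K\},\quad 3a<\min\{\epsilon_{3k+1},1-\rho_1\}, \tag{5.4}$$

$$\Big(\frac a{4\sigma}\Big)^k(a')^K=\exp\Big(\big(\tfrac12+o(1)\big)k^{1+\tau}\Big)\ge\frac1\sigma. \tag{5.5}$$

Extend the history by $h_k=h_{k+1}=-\sigma v$ and by $h_j=a_ju$ for $k+2\le j\le K$, where

$$a_{k+2i}=\sigma,\quad a_{k+2i+1}=a\qquad(1\le i\le k),$$

$$a_j=a+(-1)^{K-j}a'\quad(3k+1<j<K),\qquad a_K=a_{K-1}=a-a'.$$

All these vectors satisfy $\|h_j\|\ge\sigma\ge\exp(-j^\tau)$.

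We next bound the steps. By Lemma 2.1(ii), $d_{k+1}=\sigma v$. Then (1.2) gives $d_{k+2}=\sigma(v-u)$, so $z_{k+2}=v$. In (2.6), a change of $a_j$ from $\sigma$ to $a$ multiplies $\|z_j\|$ by at least $a/(2\sigma)$. The reverse change multiplies it by at least $1/2$. Hence

$$\|z_{k+2i+1}\|\ge\Big(\frac a{4\sigma}\Big)^i\qquad(1\le i\le k).$$

For $3k+1\le j\le K-2$ we have $|a_{j+1}-a_j|/a_j\ge a'$. Thus (5.5) gives $\|z_j\|\ge1/\sigma$ for $3k+1<j<K$. By (2.2), $\|s_j\|\le4\sigma$ for all $k\le j<K$, and therefore

$$\|x_j-x_k\|\le4K\sigma\le a'/2\qquad(k\le j\le K). \tag{5.6}$$

It follows that $\|h_j-x_j\|\le3a$ for $k\le j\le3k+1$, and $\|h_j-x_j\|\le2a'$ for $3k+1<j\le K$. By (5.4), condition (5.2) holds at every new index.

Since $h_K=h_{K-1}$, we have $x_{K+1}=x_K-h_K=a'u+(x_K-x_k)$. By (5.6), condition (5.3) holds with $K+1$ in place of $k$, so the cycle can be repeated. Within the cycle, $\|x_j\|\ge\epsilon_{4k}/4$ for $k\le j\le K$.

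To start, fix a large $k_1$ and take $\|x_0\|=\epsilon_{4k_1}$. Let $h_0,\ldots,h_{k_1-1}$ be nonzero vectors of norm at most $\epsilon_{4k_1}/(2k_1)$. Then (5.2) holds for $j<k_1$, all these iterates have norm at least $\epsilon_{4k_1}/2$, and (5.3) holds at $k_1$.

The resulting history is a run because the tolerances are distinct, and it converges by Lemma 2.3. In every cycle, $\min_{j\le K}\|x_j\|\ge\epsilon_{4k}/4$ and $k=O(K^{2/(1+\tau)})$. This proves the theorem in Model 1.

In Model 2 with $\lambda<1$, the condition $(x_j,h_j)\in U_j$ reads $\frac{\lambda}{2(1-\lambda)}e_j^2<\epsilon_j$. Our history has $e_j<\epsilon_j$ and $e_j\le6\epsilon_{4k_1}$ for all $j$. So it satisfies this condition as well when $k_1$ is large. ∎

Independent uniformly distributed errors almost surely do not destroy the R-linear rate.

***Corollary* 5.1.** *In Model 1, let $f$ be strongly convex and let the function values be exact. Let $h_k=g_k+\epsilon_kw_k$, where the $w_k$ are independent and uniformly distributed in the unit ball. Then Algorithm 2.1 converges R-linearly with probability one, for every $L$ and every $q\in(0,1)$.*

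***Proof.*** Conditionally on the past, the event $h_k=0$ has probability zero, and the event $\|h_k\|<2^{-k}\epsilon_k$ has probability at most $2^{-nk}$. By the Borel–Cantelli lemma and Lemma 2.3, Theorem 5.1 applies almost surely with $\tau=1$. ∎

***Remark* 5.1.** A standard restart removes the delays, for any summable tolerances. Fix $M\ge1$ and replace $d_k$ by $-h_k$ whenever $\|d_k\|>M\|h_k\|$. Inequality (2.3) and Lemma 2.2 remain valid. At each step, either Lemma 2.2 applies with $\|g_k\|\le\frac32\|h_k\|$, or $\|g_k\|\le(2M+1)e_k$. For strongly convex $f$, both cases give $\phi_{k+1}\le(1-c)\phi_k+C\epsilon_k$ with positive constants $c$ and $C$, by (2.3) and (2.7).

***Remark* 5.2.** The proofs use only three properties of $D_k$: it is continuous in $h_{k+1}$, it is at least $\|h_k\|^2$, and it equals $\|h_k\|^2$ when $h_{k+1}^Td_k\le0$. All the results therefore also hold for the three-term PRP direction of [10] with the line search (2.1).

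**6. Conclusions.** For $n\ge2$, $\delta\le1/2$ and prescribed summable tolerances, the R-linear convergence of the hybrid HS and PRP method on strongly convex functions extends to its inexact version exactly when (1.6) holds. When (1.6) fails, no rate can be guaranteed. For geometric tolerances, the lower bound $\|h_k\|\ge\exp(-k^\tau)$ with $\tau>1$ restores a stretched exponential rate with the sharp exponent $2/(1+\tau)$. We have not determined the exact test for $\delta>1/2$. Our examples also do not cover tolerances chosen from the computed directions, such as those in Remark 3.1 of [12].

1. *Das Gupta S., Freund R. M., Sun X. A., Taylor A.* Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses // arXiv:2301.01530.
2. *Friedlander M. P., Schmidt M.* Hybrid deterministic-stochastic methods for data fitting // SIAM J. Sci. Comput. – 2012. – **34**. – P. A1380–A1405.
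3. *Fukushima M., Qi L.* A globally and superlinearly convergent algorithm for nonsmooth convex minimization // SIAM J. Optim. – 1996. – **6**. – P. 1106–1120.
4. *Jauny, Kumar G.* A Wolfe-type spectral conjugate gradient method for nonsmooth convex optimization problems // arXiv:2608.11689.
5. *Liu Y., Davanloo Tajbakhsh S.* Nonasymptotic analysis of accelerated methods with inexact oracle under absolute error bound // arXiv:2408.00720.
6. *Luo Z.-Q., Tseng P.* Error bounds and convergence analysis of feasible descent methods: a general approach // Ann. Oper. Res. – 1993. – **46**. – P. 157–178.
7. *Powell M. J. D.* Restart procedures for the conjugate gradient method // Math. Program. – 1977. – **12**. – P. 241–254.
8. *Schmidt M., Le Roux N., Bach F.* Convergence rates of inexact proximal-gradient methods for convex optimization // Adv. Neural Inform. Process. Syst. – 2011. – **24**.
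9. *Xie Y., Byrd R. H., Nocedal J.* Analysis of the BFGS method with errors // SIAM J. Optim. – 2020. – **30**. – P. 182–209.
10. *Zhang L., Zhou W., Li D.* A descent modified Polak–Ribière–Polyak conjugate gradient method and its global convergence // IMA J. Numer. Anal. – 2006. – **26**. – P. 629–640.
11. *Zhang L., Zhou W., Li D.* Some descent three-term conjugate gradient methods and their global convergence // Optim. Methods and Software. – 2007. – **22**. – P. 697–711.
12. *Zhou W.* A globally and R-linearly convergent hybrid HS and PRP method and its inexact version with applications // Ukr. Mat. Zh. – 2015. – **67**, No. 6.
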